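\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[scale={0.72,0.743}]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\cO{\mathcal O}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{How much approximation theory does benign overfitting in adversarial training need? -- A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Liu, Cao and Suykens showed that a deep ReLU classifier can have zero adversarial training error and small robust generalization error, with a number of parameters linear in the sample size. We give a short, self-contained proof that keeps track of signs instead of values. It has two steps:
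i) one layer of ReLUs, applied to penalized Taylor polynomials, has exactly the sign of the Bayes rule;
ii) adding tall bumps at the training points removes the training error.
The proof needs no approximation theorem for smooth functions, no partition of unity, no gate between the two parts of the network and no comparison theorem for the loss. It also gives smaller constants and saves a logarithm in the network size. The original statement asks, in addition, for a second layer whose width is independent of the sample size $n$, although the original construction uses $n$ neurons there. A separate argument supplies this bound with probability $1-\cO(n^{-2})$, and hence almost surely for all large $n$.
\end{abstract}

\section{Introduction}

Adversarial training \cite{madry} fits a deep neural network (DNN) to the worst perturbation of size $\delta$ of each training input. Large networks can drive this loss almost to zero, and in experiments their robust test error often suffers as a result \cite{rice}. The main theorem of Shi, Liu, Cao and Suykens \cite[Theorem 1]{shi} says that a perfect fit does not force a large error. Suppose that the two classes are separated, and that the conditional class probability is $\alpha$-smooth and stays $\zeta$ away from $1/2$. Then, for $n$ separated samples in dimension $d$, adversarial training with the hinge loss has infinitely many global minima with depth $\cO(\log\frac1\zeta)$, with $\cO(\zeta^{-d/\alpha}\log\frac1\zeta+n)$ non-zero parameters, and with standard and robust excess errors of order $n\delta^d$.

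The proof in \cite{shi} obtains a uniform approximation of the regression function from Yarotsky's theorem \cite[Theorem 1]{yarotsky}. That theorem glues Taylor polynomials with a partition of unity and emulates the resulting products by networks. An approximate product gate then switches the approximation off near the samples, where bumps insert the labels. Finally, the error is estimated through an auxiliary function with an exact product, the comparison theorem for the hinge loss, and an error decomposition. Much of this work controls the \emph{values} of the network. However, the test error depends only on its sign, and the hinge loss vanishes at every margin of at least one. This suggests a question:
\begin{center}
\emph{What remains of the proof if one controls only the sign?}
\end{center}
What remains is the explicit family
\begin{equation}\label{eq:intro}
f_\lambda=\sum_{\bm z}\sigma(\tilde p_{\bm z})-\frac{\zeta}{8}+\lambda\sum_{i=1}^n y_i b_i,\qquad \lambda\text{ large}.
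\end{equation}
Here $\sigma$ is the ReLU, $b_i$ is a bump at the $i$-th input, and $\tilde p_{\bm z}$ approximates the Taylor polynomial at $\bm z$ minus a multiple of $\|\bm x-\bm z\|_2^{2\alpha}$. Our contributions are the following.
\begin{itemize}
\item We prove from first principles that \eqref{eq:intro} works for every admissible sample (Theorem \ref{thm:main}). The penalty makes each $\tilde p_{\bm z}$ negative on the \emph{whole} negative class, so nothing has to be glued. The bumps outweigh the other terms, so nothing has to be switched off. The only fact about approximation by networks is that they can square a number, and we include its proof.
\item We address a gap in the original width count. The statement in \cite{shi} lets only the first layer grow with $n$, but its proof also places $n$ neurons in the second layer, as does \eqref{eq:intro}. Theorem \ref{thm:width} obtains the stated width outside an event of probability $\cO(n^{-2})$. On that event we obtain only the width $\cO(n)$ that the original construction also needs; see Remark \ref{rem:width}.
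\end{itemize}

Section \ref{sec:related} credits earlier work, Section \ref{sec:setting} fixes the setting, and Section \ref{sec:main} states the results and bounds the errors. Section \ref{sec:conclusion} concludes. The short proof consists of Proposition \ref{prop:risk} and Appendix \ref{app:main}. Appendix \ref{app:width} concerns only the second layer.

\section{Related Work}\label{sec:related}

The closest work is \cite{shi}. The theorem is theirs, and so is the plan of altering a good network near the samples, which they adapt from Lin, Wang and Zhou \cite{lin}. Li and Li \cite{lili} also combine a clean classifier with robust memorization. Localized bumps with two hidden layers go back to Chui, Li and Mhaskar \cite{chui}. Writing an interpolant as a \emph{sum} of a regular part and a spiky part is a familiar idea in benign overfitting \cite{bmr}, and an additive correction of noisy labels appears, for example, in \cite{madhow}. The cost of robust memorization itself is studied in \cite{lijin,egosi}.

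Lemma \ref{lem:poly} below is Yarotsky's squaring construction \cite{yarotsky}, which uses Telgarsky's sawtooth \cite{telgarsky}. Lemma \ref{lem:bayes} takes the place of Yarotsky's approximation theorem. Its idea is a higher-order version of max-plus approximation, in which a semiconvex function is approximated from below by a maximum of concave quadratics \cite{akian,allamigeon}. We claim no new approximation rate: longer arguments based on bit extraction give sharp rates in terms of width and depth \cite{nagler}.

For the second layer we borrow a device from threshold decision lists: points are cut off one at a time by hyperplanes, and rapidly growing weights decide which cut prevails. See \cite{anthony} and the references there. We adapt it to cubes, under the extra requirement that the output vanish away from them.

\section{Problem settings and assumptions}\label{sec:setting}

\noindent{\bf Learning framework:} The setting is that of \cite{shi}. Let $\cX\subset I:=[0,1]^d$, and let $\rho$ be a Borel probability measure on $\cX\times\{-1,1\}$ with marginal $\rho_X$. Write $\eta(\bm x)=\rho(y=1|\bm x)$ and $f_c=\sgn(\eta-\frac12)$ for the Bayes rule, where $\sgn 0=1$. The sample $D=\{(\bm x_i,y_i)\}_{i=1}^n$, $n\ge2$, is drawn i.i.d.\ from $\rho$. For a perturbation radius $\delta>0$, put
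\[
q_X=\tfrac12\min_{i\ne j}\|\bm x_i-\bm x_j\|_\infty,\qquad
B_{\delta,\infty}(\bm x)=\{\bm x'\in\cX:\|\bm x'-\bm x\|_\infty\le\delta\}.
\]
A classifier $f:\cX\to\{-1,1\}$ has standard and adversarial misclassification errors
\[
\cR(f)=\rho\{f(\bm x)\ne y\},\qquad
\cR^\delta(f)=\rho\{f(\bm x')\ne y\text{ for some }\bm x'\in B_{\delta,\infty}(\bm x)\}.
\]
The first is minimized by $f_c$, and $f_c^\delta$ denotes a minimizer of the second. Adversarial training with the hinge loss $\phi(t)=\max\{1-t,0\}$ minimizes
\[
\widehat{\mathcal E}_D^{\phi,\delta}(f)=\frac1n\sum_{i=1}^n\ \sup_{\bm x'\in B_{\delta,\infty}(\bm x_i)}\phi\big(y_if(\bm x')\big)
\]
over the networks of a given architecture.

\medskip
\noindent{\bf Model formulation of DNNs:} A network of depth $L$ and widths $d_1,\dots,d_L$ is a function $\bm c\cdot\sigma\circ\mathcal A_L\circ\cdots\circ\sigma\circ\mathcal A_1$, where $\sigma(t)=\max\{t,0\}$ acts coordinatewise, $\mathcal A_\ell:\RR^{d_{\ell-1}}\to\RR^{d_\ell}$ is affine and $d_0=d$. As in \cite{shi}, the size of the weights is unrestricted. A constant costs one neuron, and two neurons carry a number $t=\sigma(t)-\sigma(-t)$ through a layer. Networks can therefore be padded to a common depth, run side by side, added and composed.

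\begin{assumption}[bounded density]\label{ass:density}
The identity map $J_\rho:L^1(\cX)\to L^1_{\rho_X}(\cX)$ is bounded. Thus $\rho_X(E)\le\|J_\rho\|\operatorname{vol}(E)$ for Borel sets $E$.
\end{assumption}

\begin{assumption}[separated classes]\label{ass:sep}
The sets $A=\{\bm x\in\cX:f_c(\bm x)=1\}$ and $B=\cX\setminus A$ are at $\ell_\infty$ distance at least $2\delta$.
\end{assumption}

\begin{assumption}[smoothness and confidence]\label{ass:smooth}
For some integer $\alpha\ge1$ and some $\zeta>0$, we have $\eta\in W^\alpha_\infty(\cX)$ and $|\eta-\frac12|>\zeta$ on $\cX$. In particular $\zeta<\frac12$.
\end{assumption}

\noindent{\bf H\"older continuity:} Members of $W^\alpha_\infty(\cX)$ are restrictions of functions on $I$ with Lipschitz derivatives of order $\alpha-1$. This is how the assumption is used in \cite{shi}, where Yarotsky's theorem on $I$ is applied to $2\eta-1$. We need only Taylor's inequality. There is $H\ge1$, determined by $d$, $\alpha$ and the H\"older norm of $\eta$, such that the Taylor polynomial $P_{\bm z}$ of degree $\alpha-1$ of $\eta-\frac12$ at $\bm z$ has coefficients bounded by $H$ and satisfies
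\begin{equation}\label{eq:taylor}
\big|\eta(\bm x)-\tfrac12-P_{\bm z}(\bm x)\big|\le H\|\bm x-\bm z\|_2^\alpha,\qquad \bm x,\bm z\in\cX .
\end{equation}
The constants in all bounds on network size depend only on $d$, $\alpha$ and $H$.

\section{Main Results for Classification}\label{sec:main}

\subsection{Generalization analysis of adversarial training global minima}

Both error bounds come from counting volume.

\begin{proposition}\label{prop:risk}
Let Assumptions \ref{ass:density} and \ref{ass:sep} hold, and let $r>0$. Suppose that a classifier $f$ equals $f_c$ at every $\bm x\in\cX$ with $\min_i\|\bm x-\bm x_i\|_\infty\ge r$. Then
\[
\cR(f)-\cR(f_c)\le\|J_\rho\|(2r)^dn,\qquad
\cR^\delta(f)-\cR^\delta(f_c^\delta)\le\|J_\rho\|(2r+2\delta)^dn .
\]
\end{proposition}

\begin{proof}
The first bound holds because $f=f_c$ outside $n$ cubes of side $2r$. If $\bm x\in\cX$ lies outside the concentric cubes of side $2r+2\delta$, then every $\bm x'\in B_{\delta,\infty}(\bm x)$ has $f(\bm x')=f_c(\bm x')=f_c(\bm x)$, the last equality by Assumption \ref{ass:sep}. Hence $\cR^\delta(f)\le\cR(f_c)+\|J_\rho\|(2r+2\delta)^dn$. Finally, $\cR(f_c)\le\cR(f_c^\delta)\le\cR^\delta(f_c^\delta)$.
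\end{proof}

\begin{theorem}[upper bound under the hinge loss]\label{thm:main}
Let Assumptions \ref{ass:density}--\ref{ass:smooth} hold and let $C_0\in(0,1]$. For every sample with $\delta<q_X/3$ there is an architecture with
\[
L=\cO\big(\log\tfrac1\zeta\big),\qquad d_1,d_2=\cO(n),\qquad d_3,\dots,d_L=\cO\big(\zeta^{-d/\alpha}\big)
\]
that contains infinitely many global minima $f$ of adversarial training, each with $\cO(\zeta^{-d/\alpha}+n)$ non-zero parameters, such that $\widehat{\mathcal E}_D^{\phi,\delta}(f)=0$ and
\begin{align}
\cR(\sgn f)-\cR(f_c)&\le\|J_\rho\|\big((2+2C_0)\delta\big)^dn,\label{eq:standard}\\
\cR^\delta(\sgn f)-\cR^\delta(f_c^\delta)&\le\|J_\rho\|\big((4+2C_0)\delta\big)^dn.\label{eq:robust}
\end{align}
\end{theorem}

\begin{remark}
We compare this with \cite{shi}.\\
1) The bounds \eqref{eq:standard} and \eqref{eq:robust} hold for each admissible sample, so they hold in expectation. In \cite[Theorem 1]{shi} they carry extra factors $2$ and $3$, and $\zeta^{-d/\alpha}$ carries an extra factor $\log\frac1\zeta$.\\
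2) In our family the margins on the training balls tend to infinity with $\lambda$. The adversarial logistic training loss therefore tends to zero while \eqref{eq:standard} and \eqref{eq:robust} persist. This is the logistic version in \cite[Theorem 6]{shi}.
\end{remark}

\subsection{The width of the second layer}

\begin{theorem}[one layer of width $\cO(n)$ suffices]\label{thm:width}
Outside an event of probability $\cO(n^{-2})$, Theorem \ref{thm:main} holds with $d_2=\cO(1)$. The event is determined by $\bm x_1,\dots,\bm x_n$ and does not depend on $\delta$ or $C_0$. The constant in its probability depends only on $d$ and $\|J_\rho\|$.
\end{theorem}

\begin{remark}\label{rem:width}
The statement of \cite[Theorem 1]{shi} lists $d_2=\cO(\zeta^{-d/\alpha}\log\frac1\zeta)$. The network in its proof contains one bump $\Gamma_{\bm x_i-\delta,\bm x_i+\delta,\tau}$ per sample, and the outer ReLU of each bump is a neuron of the second layer. So that network has $d_2\ge n$; compare the count in \cite[Proposition 1]{lin}. Theorem \ref{thm:main} alone thus recovers everything that the proof in \cite{shi} establishes for this theorem.

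Theorem \ref{thm:width} goes further. By the Borel--Cantelli lemma, for almost every i.i.d.\ data sequence, \emph{all} the bounds printed in \cite[Theorem 1]{shi}, including the one on $d_2$, hold for all large $n$ and all admissible $\delta$. We do not prove the printed bound on $d_2$ for the exceptional samples. These include the unusually well-spread samples with $q_X>n^{-4/(2d+1)}$, and the probability in Theorem \ref{thm:width} is not conditioned on $\delta<q_X/3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The theorem of Shi, Liu, Cao and Suykens follows from Taylor's inequality, a squaring network and a volume count. Penalizing the Taylor polynomials removes the need to localize them, and the one-sided hinge loss allows the labels to be memorized by plain addition. With high probability, memorization needs only one layer that grows with $n$. Whether one such layer of width $\cO(n)$ suffices for every separated sample is settled neither in \cite{shi} nor here.

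\appendix
\section*{Appendix}

\section{Proof of Main Results in Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first approximate a fixed polynomial, following \cite{yarotsky}.

\begin{lemma}\label{lem:poly}
For each polynomial $p$ there is a constant $C_p$ such that, for every $\epsilon\in(0,\frac12]$, some network with widths at most $C_p$ and depth at most $C_p\log\frac1\epsilon$ is within $\epsilon$ of $p$ on $I$.
\end{lemma}

\begin{proof}
The polynomials with this property form a vector space that contains the affine functions. Since $4uv=(u+v)^2-(u-v)^2$, it suffices to show that this space contains $u^2$ whenever it contains $u$. By scaling, assume $|u|\le\frac12$ on $I$.

For $t_0\in[-1,1]$ define $t_{k+1}=2|t_k|-1\in[-1,1]$. Then $t_k^2=|t_k|-\frac14+\frac14t_{k+1}^2$, so
\[
t_0^2=\sum_{k=0}^{m-1}4^{-k}\big(|t_k|-\tfrac14\big)+4^{-m}t_m^2 .
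\]
As $|t|=\sigma(t)+\sigma(-t)$, the sum is computed by $m$ layers of bounded width that keep $t_k$ and a running total. Let $t_0$ be a network within $\epsilon/4$ of $u$, and take $m=\lceil\log_4(2/\epsilon)\rceil$. The sum is then within $\epsilon/2$ of $t_0^2$, which is within $\epsilon/2$ of $u^2$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:bayes}
Under Assumption \ref{ass:smooth}, there is a network $g$ of depth $\cO(\log\frac1\zeta)$ with $\sgn g=f_c$ on $\cX$. Its last layer has width $\cO(\zeta^{-d/\alpha})$ and its other layers have width $\cO(1)$.
\end{lemma}

\begin{proof}
For $\bm z\in A$ put
\[
e_{\bm z}(\bm x)=H\|\bm x-\bm z\|_2^\alpha,\qquad p_{\bm z}=P_{\bm z}-e_{\bm z}^2/\zeta .
\]
Then $p_{\bm z}$ is a polynomial of degree $2\alpha$ with coefficients $\cO(1/\zeta)$. By \eqref{eq:taylor} and the inequality $e-e^2/\zeta\le\zeta/4$,
\begin{align}
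p_{\bm z}&<-\zeta+e_{\bm z}-e_{\bm z}^2/\zeta\le-3\zeta/4&&\text{on all of }B,\label{eq:B}\\
p_{\bm z}&>\zeta-e_{\bm z}-e_{\bm z}^2/\zeta\ge\zeta/4&&\text{on }A\cap\{e_{\bm z}\le\zeta/2\}.\label{eq:A}
\end{align}
Cut $I$ into $\cO(\zeta^{-d/\alpha})$ cubes of Euclidean diameter at most $(\zeta/(2H))^{1/\alpha}$. Let $Z$ contain one point of $A$ from each cube that meets $A$. Then the sets in \eqref{eq:A} with $\bm z\in Z$ cover $A$.

By Lemma \ref{lem:poly}, a single network of width $\cO(1)$ and depth $\cO(\log\frac1\zeta)$ outputs all the monomials of degree at most $2\alpha$ to within $c\zeta^2$. If the constant $c>0$ is small enough, every $p_{\bm z}$ is within $\zeta/8$ on $I$ of a linear combination $\tilde p_{\bm z}$ of these outputs. One more layer computes
\[
g=\sum_{\bm z\in Z}\sigma(\tilde p_{\bm z})-\frac\zeta8 .
\]
On $B$ every summand vanishes by \eqref{eq:B}, so $g<0$. At each point of $A$ some summand exceeds $\zeta/8$ by \eqref{eq:A}, so $g>0$.
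\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
Q_i=\{\bm x\in I:\|\bm x-\bm x_i\|_\infty\le\delta\},\qquad
U_i=\{\bm x\in I:\|\bm x-\bm x_i\|_\infty<(1+C_0)\delta\}.
\]
The $U_i$ are disjoint because $(1+C_0)\delta<q_X$. Writing $x^{(k)}$ for the coordinates of $\bm x$, let
\[
b_i(\bm x)=\sigma\Big(C_0\delta-\sum_{k=1}^d\Big[\sigma\big(x^{(k)}-x_i^{(k)}-\delta\big)+\sigma\big(x_i^{(k)}-x^{(k)}-\delta\big)\Big]\Big).
\]
This bump equals $C_0\delta$ on $Q_i$ and vanishes on $I\setminus U_i$. Hence $b=\sum_iy_ib_i$ satisfies
\begin{equation}\label{eq:b}
y_ib>0\ \text{ on }Q_i\ \text{ for every }i,\qquad b=0\ \text{ on }I\setminus\textstyle\bigcup_iU_i .
\end{equation}

Take $g$ from Lemma \ref{lem:bayes} and set $f_\lambda=g+\lambda b$. By \eqref{eq:b} and compactness, every sufficiently large $\lambda$ gives $y_if_\lambda\ge1$ on $Q_i\supset B_{\delta,\infty}(\bm x_i)$ for all $i$. These $f_\lambda$ have zero adversarial training error, so they are global minima. They are distinct because $b(\bm x_1)\ne0$. On $\cX\setminus\bigcup_iU_i$ we have $\sgn f_\lambda=\sgn g=f_c$, so Proposition \ref{prop:risk} with $r=(1+C_0)\delta$ gives \eqref{eq:standard} and \eqref{eq:robust}.

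It remains to count. Pad the narrow part of $g$, if necessary, so that $g$ is deeper than $b$. It has $\cO(\log\frac1\zeta+\zeta^{-d/\alpha})=\cO(\zeta^{-d/\alpha})$ parameters. Running $b$ beside it adds $2dn$ neurons to the first layer, $n$ to the second and two to each later layer, with $\cO(n+L)$ non-zero parameters in all.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}\label{app:width}

Apart from the final count, the proof above uses only property \eqref{eq:b} of the network $b$. We now obtain this property with a single wide layer. Call an ordered list of indices a \emph{chain} if, for each member $i$, some hyperplane strictly separates $Q_i$ from the union of the $Q_j$ with $j$ earlier in the list.

\begin{lemma}\label{lem:chain}
For each nonempty chain $S$ there is a network $b_S\ge0$ that is positive on $\bigcup_{i\in S}Q_i$ and zero on $I\setminus\bigcup_{i\in S}U_i$. Its first layer has width $\cO(|S|)$ and is followed by $\cO(1)$ layers of width $\cO(1)$.
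\end{lemma}

\begin{proof}
Write $\min G$ for the least coordinate of a vector $G$. We construct a linear image $G:I\to\RR^{2d}$ of $\cO(|S|)$ first-layer neurons such that
\[
\min G>0\ \text{ on }\textstyle\bigcup_{i\in S}Q_i,\qquad \min G\le0\ \text{ on }I\setminus\bigcup_{i\in S}U_i .
\]
Then $b_S=\sigma(\min G)$ is as required, since $\min\{s,t\}=s-\sigma(s-t)$.

Start with the empty list and $G=0$, and append the members of $S$ in order. For the next member $i$, choose an affine function $h$ with $h\le0$ on the earlier cubes and $h\ge3$ on $Q_i$. Let $a(\bm x)\in[-1,1]^{2d}$ have the coordinates $\frac12\big((1+\frac{C_0}2)\delta\pm(x^{(k)}-x_i^{(k)})\big)$. With $\kappa=C_0\delta/4$, we have $\min a\ge\kappa$ on $Q_i$ and $\min a\le-\kappa$ on $I\setminus U_i$. Define, coordinatewise,
\[
u=\sigma(h+a-1)-\sigma(h)+\sigma(h-2)-\sigma(h-3).
\]
Then
\[
u=0\ \text{ if }h\le0,\qquad u\le0\ \text{ if }h\le2,\qquad u\le a\ \text{ if }h\ge2,\qquad u=a\ \text{ if }h\ge3 .
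\]
Replace $G$ by $G+Mu$, where $M\kappa>\max_I\|G\|_\infty$. This costs $2d+3$ neurons. Nothing changes on the earlier cubes, and all coordinates become positive on $Q_i$. Now take a point outside $U_i$ and outside the earlier $U_j$. If $h\le2$ there, no coordinate increases. Otherwise some coordinate of $Mu$ is at most $-M\kappa$. In both cases $\min(G+Mu)\le0$.
\end{proof}

\begin{lemma}\label{lem:random}
Under Assumption \ref{ass:density}, with probability $1-\cO(n^{-2})$, the indices $1,\dots,n$ can be split into at most $K=6d+3$ lists that are chains for every $\delta<q_X$.
\end{lemma}

\begin{proof}
Put $t=n^{-4/(2d+1)}$, so that $n^2t^d=n^{2/(2d+1)}$ and $nt^{(d+1)/2}=n^{-1/(2d+1)}$. We exclude two events.

The first is $q_X>t$. Cut $I$ into $N=\lceil1/t\rceil^d\le(2/t)^d$ equal cubes. On this event the inputs lie in different cubes. By Maclaurin's inequality, that is most likely when the cubes have equal mass. So the birthday bound $\exp(-n(n-1)/(2N))=\cO(n^{-2})$ applies.

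For the second, let $R_i=\|\bm x_i\|_2$, which is positive almost surely, and put $\bm v_i=\bm x_i/R_i$ and $s=2\sqrt d\,t$. Consider the caps
\[
\Lambda_i=\{\bm x:\|\bm x\|_2\le R_i,\ \bm v_i\cdot\bm x\ge R_i-s\}.
\]
The cap $\Lambda_i$ lies in a slab of thickness $s$, and its points satisfy $\|\bm x-\bm x_i\|_2^2\le2R_is\le2\sqrt d\,s$. Hence $\rho_X(\Lambda_i)\le Ct^{(d+1)/2}$, where $C$ depends only on $d$ and $\|J_\rho\|$. Conditioning on $\bm x_i$ and taking a union bound, the probability that some $\Lambda_i$ contains $K$ inputs other than $\bm x_i$ is at most
\[
n\big(Cnt^{(d+1)/2}\big)^K=C^Kn^{-2}.
\]

Suppose that neither event occurs. Take the indices in order of increasing $R_i$, and append $i$ to one of $K$ lists that contains no $j$ with $\bm x_j\in\Lambda_i$. At most $K-1$ lists are ruled out, so this is possible. Every earlier $j$ in the chosen list has $R_j\le R_i$ and $\bm x_j\notin\Lambda_i$. Therefore $\bm v_i\cdot(\bm x_i-\bm x_j)>s>2\sqrt d\,\delta$, as $\delta<q_X\le t$. Since $|\bm v_i\cdot(\bm x-\bm x_k)|\le\sqrt d\,\delta$ on each $Q_k$, a hyperplane normal to $\bm v_i$ strictly separates $Q_i$ from the earlier cubes.
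\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Split each chain of Lemma \ref{lem:random} according to the labels. This gives at most $2K$ nonempty chains $S$, each with a single label $y_S$. Since the $U_i$ are disjoint, Lemma \ref{lem:chain} shows that $b=\sum_Sy_Sb_S$ satisfies \eqref{eq:b}. This network has $\cO(n)$ neurons in its first layer, followed by $\cO(1)$ layers of width $\cO(1)$, and so it has $\cO(n)$ parameters. Using it in the proof of Theorem \ref{thm:main} gives $d_2=\cO(1)$ and preserves all the other conclusions.
\end{proof}

\end{document}
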